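# Beyond the Hessian: Exactly Modeling Client Data Divergence in Singular Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server receives its clients' parameters but not their data. Zhang et al. (NeurIPS 2023) showed that a parameter shift $\delta$ certifies a data divergence $D_f(q\|p)\ge(1+o(1))\frac{f''(1)}2\delta^{\mathrm T}H\delta$. Their theorem needs a positive diagonal Hessian $H$, the Fisher identity, exact minimization, and a density ratio $q/p$ close to one. We remove these four requirements for tame models, which include standard neural networks on texts of bounded length and analytic models on compact domains. Let $\sigma(\kappa)$ be the largest standard deviation of the excess loss among parameters of excess risk at most $\kappa$, and suppose that $\sigma(\kappa)\to0$. We prove that, unless it stays bounded away from zero, the divergence needed to create a stationary point of excess risk $\kappa$ is at least
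$$(1-o(1))\,\frac{f''(1)}{2\sigma'(\kappa)^2}.$$
Under a closedness condition, global minimizers attain this value. For realizable classifiers, the formula restores the original constant at every singularity, with twice the excess risk in place of $\delta^{\mathrm T}H\delta$. For bounded losses on finite sample spaces, we also give a non-asymptotic version. It holds outside a bounded number of dyadic scales, and this number does not depend on the data distribution.

## 1 Introduction

In federated learning, a malicious client can plant a backdoor by training on altered data. A defender would therefore like to know how far a client's distribution $q$ lies from the merged distribution $p$, using only the parameters that the client returns.

The Fed-FA defense [22] rests on an answer to this question. If $\theta^*$ and $\theta^*+\delta$ minimize the risks under $p$ and $q$, its Theorem 1 states that
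$$D_f(q\|p)\ge(1+o(1))\frac{f''(1)}2\sum_{k=1}^d H_k\delta_k^2. \tag{1}$$
The proof linearizes the minimizer by inverting the Hessian $H=\mathrm{diag}(H_k)$, which is assumed to equal the gradient covariance. Neural networks fit this argument poorly. Their symmetries make $H$ singular, their losses may be nonsmooth, and training need not find a global minimizer. Moreover, a rare trigger can make $q/p$ far from one. Singularity is a real obstruction: with a single $H_k=0$, inequality (1) can fail by an unbounded factor (Sec. 4.1).

**Present work.** We determine the greatest lower bound on the divergence, to leading order, without using a Hessian.

- Theorem 1 gives the value $f''(1)/(2\sigma'(\kappa)^2)$. It covers singular, nonsmooth and misspecified models, all stationary points, and all $q$ on the support of $p$.
- Corollary 1 replaces the Fisher identity by a condition that, for closed models, is necessary and sufficient for the constant in (1). Every tame realizable classifier satisfies it.
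- Theorem 2 is non-asymptotic and uniform in $p$, however rare some texts may be.
- Theorem 3 shows that the same quantity is the false alarm exponent of a clean client.

The hypotheses we add are tameness of the loss and uniqueness of the optimal loss function. Optimal parameters need not be unique.

## 2 Background and related work

We review bounds that link data shifts to model shifts, and then the geometric results on which we build.

### 2.1 Divergence bounds and sensitivity

**Regular models.** Gupta and Rothenhäusler [12] measure the stability of a parameter by the least Kullback–Leibler (KL) divergence needed to change it. Halder et al. [14] show that, at a nondegenerate optimum, the excess risk is generically quadratic in the poisoning rate. They obtain other exponents in a heavy-tailed regression model. For a singular Hessian, influence functions are commonly restricted to its range [19].

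**Moment bounds.** The Hammersley–Chapman–Robbins inequality [3] and its refinements [1, 18] bound a divergence through the moments of given statistics. Applied to the excess loss of a global minimizer, it gives $\chi^2(q\|p)\ge\kappa^2/\sigma(\kappa)^2$. For realizable classifiers this is one quarter of the true value, and the argument does not apply to other stationary points.

### 2.2 Singular models and tame geometry

**Singular statistics.** Watanabe [20] analyzes analytic models by resolving their singularities. Drton [10] uses the approximation of semialgebraic models by tangent cones to study likelihood ratio tests. This is the closest statistical precedent for our realizable case, when the sample space is finite and minimization is global.

**Growth and gradients.** Gwoździewicz [13] relates the growth exponent of an analytic function at an isolated zero to its gradient exponent. Drusvyatskiy and Ioffe [11] prove that quadratic growth of a continuous semialgebraic function implies stability of nearby critical points, without an explicit constant. Li et al. [17] study Kurdyka–Łojasiewicz moduli, with exact formulas under second-order regularity. Theorem 1 is a statistical counterpart of these results, with the exact constant at every growth rate and for every $f$.

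Selecting a definable curve of offending points and differentiating along it is a technique of [11, 16]. Uniform bounds on the lengths of such curves appear in [6]. Counting exceptional scales is the viewpoint of quantitative differentiation [4].

## 3 Methodology

We first fix the setting and state the exact bound. Its uniform version and its use in detection follow. All proofs are in Appendix A.

### 3.1 Federated learning paradigm

Let $\Theta\subset\mathbb R^d$ be closed, convex and semialgebraic, for example $\mathbb R^d$ or a ball. Let $\mathcal L(\theta;z)\ge0$ be the loss, and write $\mathcal L(\theta;q)=\mathbb E_q\mathcal L(\theta;z)$. The merged distribution $p$ has support $\mathcal Z$, and $\theta^*$ minimizes $\mathcal L(\cdot;p)$ on $\Theta$. A client distribution $q$ is any probability measure on $\mathcal Z$.

**Tame models.** We call the model *tame* in either of two cases.

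- **(F)** $\mathcal Z$ is finite, and the functions $\mathcal L(\cdot;z)$ are locally Lipschitz on $\mathbb R^d$ and definable in one o-minimal expansion of the real field.
- **(A)** $\Theta$ and $\mathcal Z$ are compact and semialgebraic, and $\mathcal L$ is real analytic near $\Theta\times\mathcal Z$.

By Wilkie's theorem [21], (F) covers cross-entropy networks built from affine maps, products, sigmoids, ReLUs, max-pooling and softmax on texts of bounded length. This includes the GRU, LSTM and CNN models of [22]. In (A), $p$ need not have a density.

The model is *closed* if $\{\mathcal L(\theta;\cdot):\theta\in\Theta\}$ is closed in the supremum norm. This holds when $\Theta$ is compact or the loss includes weight decay.

**Local training.** A parameter $\theta\in\Theta$ is *stationary for $q$* if there are Clarke subgradients $v_z\in\partial\mathcal L(\theta;z)$ such that
$$\langle\mathbb E_qv_z,\theta'-\theta\rangle\ge0\qquad\text{for all }\theta'\in\Theta. \tag{2}$$
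In case (A), $v_z$ is the gradient. Every local minimizer is stationary [5].

### 3.2 The exact f-divergence lower bound

**Preparation for Theorem 1.** Write $\|\cdot\|$ for the $L^2(p)$ norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal Z$. Define the excess loss, the excess risk and the centered excess loss by
$$\Delta_\theta=\mathcal L(\theta;\cdot)-\mathcal L(\theta^*;\cdot),\qquad K(\theta)=\mathbb E_p\Delta_\theta,\qquad h_\theta=\Delta_\theta-K(\theta),$$
and put
$$\sigma(\kappa)=\sup\{\|h_\theta\|:K(\theta)\le\kappa\}.$$

We call the loss *identifiable* if $\sigma(\kappa)\to0$ as $\kappa\downarrow0$. This asks nearly optimal parameters to have nearly the same losses, although the parameters themselves may be far apart. In case (F) it holds for almost every $p$ that has a minimizer (Lemma A.3).

A *realizable classifier* has $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite, loss $-\log m_\theta(y|x)$, and $p(y|x)=m_{\theta^*}(y|x)$.

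**Modeling data divergence.** Throughout, $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f''(1)$ exists and is positive. The divergences certified by a parameter and by a level of excess risk are
$$c_f(\theta)=\inf\{D_f(q\|p):\theta\text{ is stationary for }q\},\qquad \mathcal C_f(\kappa)=\inf_{K(\theta)=\kappa}c_f(\theta),$$
with $\inf\emptyset=\infty$.

**Theorem 1 (Exact F-Divergence Lower Bound).** *Let the model be tame and the loss identifiable. Then $\sigma$ is differentiable for small $\kappa>0$, and $\sigma'(0+)$ exists in $[0,\infty]$.*

*(i) If $\sigma'(0+)=\infty$, then, as $\kappa\downarrow0$,*
$$\mathcal C_f(\kappa)\ge(1-o(1))\frac{f''(1)}{2\sigma'(\kappa)^2}. \tag{3}$$

*(ii) If, in addition, the model is closed, then (3) is attained. For every small $\kappa$, some $q$ with $D_f(q\|p)=(1+o(1))f''(1)/(2\sigma'(\kappa)^2)$ has a global minimizer of excess risk $\kappa$.*

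*(iii) If $\sigma'(0+)<\infty$, then $\liminf_{\kappa\downarrow0}\mathcal C_f(\kappa)>0$.*

In case (ii), creating a stationary point at level $\kappa$ therefore costs as much, to leading order, as moving a global minimizer to that level.

**The indicator derived from Theorem 1.** Put
$$\mathcal I(\theta)=2K(\theta),\qquad B=\lim_{\kappa\downarrow0}\frac{\sigma(\kappa)^2}{2\kappa}\in[0,\infty].$$

**Corollary 1.** *(a) Under the hypotheses of Theorem 1, $\liminf_{\kappa\downarrow0}\mathcal C_f(\kappa)/\kappa\ge f''(1)/B$. For closed models the limit exists and equals $f''(1)/B$. Hence*
$$c_f(\theta)\ge(1-o(1))\frac{f''(1)}2\,\mathcal I(\theta)\qquad\text{as }K(\theta)\to0 \tag{4}$$
*holds if $B\le1$, and for closed models only if $B\le1$.*

*(b) Every tame realizable classifier has an identifiable loss and $B\le1$. Moreover, uniformly in $\theta$ as $K(\theta)\to0$,*
$$c_f(\theta)=(1+o(1))\frac{f''(1)}2\,\mathcal I(\theta).$$

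To recover (1), suppose that the loss is $C^2$ near an interior $\theta^*$, with Hessian $H\succ0$ and gradient covariance $\Sigma$. Restrict $\Theta$ to a small ball around $\theta^*$. Taylor expansion gives $\mathcal I(\theta^*+\delta)\sim\delta^{\mathrm T}H\delta$ and $B=\lambda_{\max}(H^{-1}\Sigma)$. The Fisher identity $\Sigma=H$ gives $B=1$, so (4) becomes (1) when $H$ is diagonal.

For a realizable classifier,
$$\mathcal I(\theta)=2\,\mathbb E_x\,\mathrm{KL}\big(m_{\theta^*}(\cdot|x)\,\|\,m_\theta(\cdot|x)\big).$$
Given $\theta^*$, estimating it takes only forward passes on unlabeled inputs from $p$.

### 3.3 A bound that is uniform in the data distribution

The $o(1)$ above depends on $p$, which matters when some texts are very rare. This dependence cannot be eliminated (Sec. 4.1). It can, however, be confined to boundedly many *dyadic intervals* $[2^j,2^{j+1})$, $j\in\mathbb Z$.

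**Theorem 2 (Uniform Non-Asymptotic Bound).** *Fix a model of type (F) with $0\le\mathcal L\le R$ on $\Theta\times\mathcal Z$. Fix also $f$, $\eta\in(0,1)$ and $B_0>0$. There is an integer $J$ with the following property. For every positive $p$ on $\mathcal Z$ with a minimizer $\theta^*$, there are at most $J$ dyadic intervals such that, whenever $K(\theta)>0$ lies outside them:*

*(a) if $\|h_\theta\|^2\le2B_0K(\theta)$, then $c_f(\theta)\ge(1-\eta)\dfrac{f''(1)}{2B_0}\mathcal I(\theta)$;*

*(b) if the model is a realizable classifier for $p$, then*
$$(1-\eta)\frac{f''(1)}2\,\mathcal I(\theta)\le c_f(\theta)\le(1+\eta)\frac{f''(1)}2\,\mathcal I(\theta).$$

*If $f'''(1)$ exists, one can take $J=O(1/\eta)$, with the model, $f$ and $B_0$ fixed.*

### 3.4 Verification of the false alarm rate

Suppose a clean client draws $n$ independent samples from $p$, and the server flags it when its excess risk reaches $\kappa$. Let $P_n(\kappa)$ be the probability that its empirical risk has a global minimizer with $K(\theta)\ge\kappa$.

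**Theorem 3 (False Alarm Exponent).** *Consider a closed model of type (F) with an identifiable loss and $\sigma'(0+)=\infty$. As $\kappa\downarrow0$, the lower and upper limits in $n$ of $-\frac1n\log P_n(\kappa)$ both equal $(1+o(1))/(2\sigma'(\kappa)^2)$.*

This is a local large deviation rate in the sense of Bahadur [2], valid for singular and misspecified models.

## 4 Analysis

We test the hypotheses one at a time, and then compute a case in which the law is not quadratic.

### 4.1 Ablation of the assumptions

The first three examples use the loss $\frac12(y-G_\theta(x))^2$ with $\theta^*=0$ and $G_0=0$. Under $p$, the label $y=\pm1$ is uniform and independent of $x$. Then $2K=\mathbb EG_\theta^2$ and $\|h_\theta\|^2=\mathbb EG_\theta^2+\mathrm{Var}(G_\theta^2/2)$, which gives $B=1$ in each example. For $dq/dp=1+y\rho(x)$, the client minimizes $\mathbb E(G_\theta-\rho)^2$, and $D_f(q\|p)\sim\frac{f''(1)}2\mathbb E\rho^2$ as $\|\rho\|_\infty\to0$.

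**The Hessian indicator fails at singularities.** Take two equally likely inputs and $G_\theta=(\theta_1-\theta_2^2,\ \theta_2^3)$. Then $H=\Sigma=\mathrm{diag}(1/2,0)$. For $\rho=(0,t^3)$, the unique minimizer is $\delta=(t^2,t)$. Thus $\delta^{\mathrm T}H\delta=t^4/2$, whereas $D_f(q\|p)\sim f''(1)t^6/4$. The latter is the value given by (4).

**Smoothness cannot replace tameness.** Adapting [11, Example 3.3], take one input and $G_\theta=e^{-1/\theta^2}(2+\sin\theta^{-4})$ on $[0,1]$. The loss is $C^\infty$. Its clean risk has local minimizers with $K>0$ accumulating at $0$, and $c_f=0$ at each of them.

**On a continuum, definability cannot replace analyticity.** Let $x$ be uniform on $[0,1]$, and let $G_\theta=(\theta-x)_+^k$ for $\theta\in[0,1]$ and an integer $k\ge1$. Take $\rho(x)=\frac{2k-1}{2k}t(t-x)^{k-1}\mathbf 1_{x<t}$. The derivative of the client's risk is
$$\theta^{2k}\Big[\frac12-k\theta^{-k}\int_0^1(1-u)^{k-1}\rho(\theta u)\,du\Big].$$
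The bracket is strictly increasing and vanishes at $\theta=t$, so $t$ is the unique global minimizer. However,
$$\mathbb E\rho^2=\frac{2k-1}{4k^2}\,t^{2k+1}=\Big(1-\frac1{4k^2}\Big)\mathcal I(t).$$
One ReLU with continuous inputs therefore lowers the constant in (4) to at most $3/4$ of its value. On a finite text space, Corollary 1 excludes this.

**Exceptional scales are necessary.** Take a binary classifier with one input and logit $\theta^2$, $\theta\in[-1,1]$, realized by $\theta^*=t\ne0$. The point $\theta=0$ is stationary for $q=p$. Its excess risk is positive and tends to zero with $t$.

### 4.2 Results on misspecified models

If $\sigma(\kappa)\sim A\kappa^\beta$ with $A>0$ and rational $\beta\in(0,1)$, Theorem 1 and l'Hôpital's rule give, for closed tame models,
$$\mathcal C_f(\kappa)\sim\frac{f''(1)}{2A^2\beta^2}\,\kappa^{2-2\beta}.$$
For $\chi^2$, this exceeds the moment bound of Sec. 2.1 by the factor $\beta^{-2}$.

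For example, use the squared loss with two equally likely inputs and $G_\theta=(\theta,\theta^2)$. Let $y=\pm1$ uniformly at the first input, and let $y=1/2$ at the second. Then $K=\theta^4/4$ and $\sigma(\kappa)\sim\kappa^{1/4}$, so $\mathcal C_f(\kappa)\sim8f''(1)\kappa^{3/2}$.

## 5 Broader impact and limitations

**Broader impact.** The results specify how much data divergence an update certifies. A large divergence need not be malicious, since honest clients can have unusual data.

**Limitations.** We give no explicit rate for the $o(1)$ in Theorem 1. The constant $J$ depends on the architecture and on $|\mathcal Z|$, and may be very large. Theorem 1 does not cover optima with different loss functions, and none of the results covers training stopped before stationarity. As in [22], the server must approximate $\theta^*$ and expectations under $p$. We report no experiments.

## 6 Conclusion

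For tame models, the least data divergence behind a small excess risk is governed by the slope of $\sigma$. The Hessian bound of Fed-FA is the regular case of this law. In realizable classifiers its constant survives every singularity, once the quadratic form is replaced by twice the excess risk.

## References

[1] Bach, F.: Sum-of-squares relaxations for information theory and variational inference. arXiv:2206.13285

[2] Bahadur, R.R.: On the asymptotic efficiency of tests and estimates. Sankhyā 22 (1960)

[3] Chapman, D.G., Robbins, H.: Minimum variance estimation without regularity assumptions. Ann. Math. Statist. 22 (1951)

[4] Cheeger, J.: Quantitative differentiation: a general formulation. Comm. Pure Appl. Math. 65 (2012)

[5] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)

[6] D'Acunto, D., Kurdyka, K.: Bounding the length of gradient trajectories. Ann. Polon. Math. 127 (2021)

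[7] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20 (2020)

[8] Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer (1998)

[9] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996)

[10] Drton, M.: Likelihood ratio tests and singularities. Ann. Statist. 37 (2009)

[11] Drusvyatskiy, D., Ioffe, A.D.: Quadratic growth and critical point stability of semi-algebraic functions. Math. Program. 153 (2015)

[12] Gupta, S., Rothenhäusler, D.: The s-value: evaluating stability with respect to distributional shifts. arXiv:2105.03067

[13] Gwoździewicz, J.: The Łojasiewicz exponent of an analytic function at an isolated zero. Comment. Math. Helv. 74 (1999)

[14] Halder, I., Dey, R., Pehlevan, C.: A solvable theory of pre-training data poisoning: regime-dependent scaling exponents. arXiv:2609.32288

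[15] Hironaka, H.: Subanalytic sets. In: Number Theory, Algebraic Geometry and Commutative Algebra. Kinokuniya (1973)

[16] Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48 (1998)

[17] Li, M., Meng, K., Yang, X.: Variational analysis of Kurdyka–Łojasiewicz property, exponent and modulus. arXiv:2308.15760

[18] Nishiyama, T.: Tight lower bounds for α-divergences under moment constraints and relations between different α. arXiv:2105.12972

[19] Schioppa, A., Filippova, K., Titov, I., Zablotskaia, P.: Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971

[20] Watanabe, S.: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press (2009)

[21] Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996)

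[22] Zhang, Z., Chen, D., Zhou, H., Meng, F., Zhou, J., Sun, X.: Fed-FA: Theoretically modeling client data divergence for federated language backdoor defense. NeurIPS (2023)

## A Theoretical details

### A.1 Details about f-divergence

Write $q=(1+r)p+q_\perp$ with $q_\perp$ singular with respect to $p$, and put $f(0)=f(0+)$. Then
$$D_f(q\|p)=\mathbb E_pf(1+r)+q_\perp(\mathcal Z)\lim_{x\to\infty}f(x)/x.$$
Subtracting $f'(1)(x-1)$ from $f$ leaves $D_f$ unchanged, so we assume $f'(1)=0$. The next lemma is a form of the standard Fenchel bound. Its minorant $f_0$ lets us use definability even when $f$ is not definable.

**Lemma A.1.** *Let $\eta\in(0,1)$ and $c=(1-\eta)f''(1)$. There is $a>0$ such that the semialgebraic function*
$$f_0(1+r)=\max_{|t|\le ca}\big(tr-t^2/(2c)\big)$$
*satisfies $f_0\le f$. If $s>0$ and a function $g$ satisfies*
$$\mathbb E_pg=0,\qquad\mathbb E_qg\ge1,\qquad\|g\|\le s,\qquad\|g\|_\infty\le as^2,$$
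*then $D_f(q\|p)\ge D_{f_0}(q\|p)\ge c/(2s^2)$. If $f'''(1)$ exists, $a$ can be taken proportional to $\eta$.*

*Proof.* By Taylor expansion, choose $a<1/2$ so that $f(1+r)\ge cr^2/2$ for $|r|\le2a$. A third derivative allows $a$ proportional to $\eta$. For $|r|>2a$, convexity gives $f(1+r)\ge ca|r|$. Both lower bounds dominate $f_0(1+r)$.

Now take $t=cg/s^2$, so that $|t|\le ca=\lim_{x\to\infty}f_0(x)/x$. Then
$$D_{f_0}(q\|p)\ge\mathbb E_qt-\mathbb E_pt-\frac{\mathbb E_pt^2}{2c}\ge\frac c{s^2}-\frac c{2s^2}.\qquad\square$$

### A.2 Details about the assumptions

We use the following published facts. Definability always allows real parameters.

- **(T1)** First-order constructions preserve definability. These include suprema, derivatives and Clarke subdifferentials [9].
- **(T2)** The domain of a definable function of one variable is a finite union of points and open intervals. The intervals can be chosen so that on each the function is $C^1$ and either constant or strictly monotone. In a definable family, the number of pieces is bounded. In particular, one-sided limits exist in $[-\infty,\infty]$ [9].
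- **(T3)** A definable family of nonempty sets has a definable selection [9].
- **(T4)** If $F$ is definable and locally Lipschitz and $\gamma$ is absolutely continuous, then for almost every $t$ we have $(F\circ\gamma)'(t)=\langle v,\gamma'(t)\rangle$ for all $v\in\partial F(\gamma(t))$ [7, Sec. 5].
- **(T5)** Restrictions of analytic functions to compact semialgebraic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. If $S$ is bounded and definable there, and $x\in\overline S$, some analytic arc $\gamma$ on $(-1,1)$ has $\gamma(0)=x$ and $\gamma((0,1))\subset S$ [9, 15].

In case (A), the loss has a bounded holomorphic extension to a complex neighborhood of $\Theta\times\mathcal Z$. Integration against $p$ therefore preserves analyticity in $\theta$. Hence $K(\theta)$, $h_\theta(z)$ and $\|h_\theta\|^2$ are analytic, and we work in $\mathbb R_{\rm an}$.

In both cases there is a constant $C_0$ with
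$$\|h_\theta\|_\infty\le C_0(1+K(\theta)). \tag{5}$$
In (A) this follows from compactness. In (F) it follows from $0\le\mathcal L(\theta;z)\le\mathcal L(\theta;p)/p(z)$. Thus $\sigma$ is finite, nondecreasing and definable.

**Lemma A.2.** *In case (A), let $W$ be compact and semialgebraic, and let $F$ be analytic near $W\times\mathcal Z$. There is $M$ such that $\|F(w,\cdot)\|_\infty\le M\|F(w,\cdot)\|$ for all $w\in W$.*

*Proof.* Both norms are definable functions of $w$. If the claim fails, the set
$$\{(w,e)\in W\times(0,1]:\ \|F(w,\cdot)\|<e\|F(w,\cdot)\|_\infty\}$$
has a point $(w_0,0)$ in its closure. Let $(w(t),e(t))$ be an arc from this point given by (T5).

By Cauchy's estimates, $F(w(t),\cdot)=\sum_jt^jF_j$ converges in $C(\mathcal Z)$ for small $t$. The series is not zero, because the inequality defining the set is strict. Its first nonzero coefficient has positive $L^2(p)$ norm, since $p$ has support $\mathcal Z$. The ratio of the two norms therefore has a positive limit as $t\downarrow0$. This contradicts $e(t)\to0$. $\square$

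In case (A), fix one $M$ that works for both $h_\theta$ and $\langle\nabla h_\theta,\theta-\theta'\rangle$, with $(\theta,\theta')\in\Theta^2$. In case (F), $M=(\min_zp(z))^{-1/2}$ works for every function on $\mathcal Z$.

**Lemma A.3.** *In case (F), the loss is identifiable for almost every $p$ that has a minimizer.*

*Proof.* The function $\Phi(w)=\inf_\theta\sum_zw(z)\mathcal L(\theta;z)$ is finite, concave and homogeneous on the positive orthant. It is therefore differentiable at almost every $p$ in the simplex. Fix such a $p$, and let $K(\theta_j)\to0$.

The vectors $\mathcal L(\theta_j;\cdot)$ are bounded by (5). Each limit point is a supergradient of $\Phi$ at $p$, and so is $\mathcal L(\theta^*;\cdot)$. The supergradient is unique, so $\Delta_{\theta_j}\to0$. $\square$

**Lemma A.4.** *In case (F), let $\kappa\mapsto(\theta_\kappa,q_\kappa)$ be definable on $E\subset(0,\infty)$. Suppose that $K(\theta_\kappa)=\kappa$ and that $\theta_\kappa$ is stationary for $q_\kappa$. Then, for almost every $\kappa\in E$, the function $g_\kappa=-\frac d{d\kappa}h_{\theta_\kappa}$ satisfies $\mathbb E_pg_\kappa=0$ and $\mathbb E_{q_\kappa}g_\kappa=1$.*

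*Proof.* By (T2), we may work on an open interval where $\theta_\kappa$ and $h_{\theta_\kappa}$ are $C^1$. Differentiating $\mathbb E_ph_{\theta_\kappa}=0$ gives the first identity.

Apply (2) with $\theta'=\theta_{\kappa\pm\epsilon}$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\langle\mathbb E_{q_\kappa}v_z,\dot\theta_\kappa\rangle=0$. By (T4), $g_\kappa(z)=1-\langle v_z,\dot\theta_\kappa\rangle$ for almost every $\kappa$, which proves the second identity. $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

The first assertion of Theorem 1 follows from (T2), applied to $\sigma$ and $\sigma'$. Choose $\kappa_0>0$ and a function $\tau$ as follows.

- If $\sigma'(0+)=\infty$, take $\kappa_0$ so that $\sigma'$ is continuous, positive and strictly decreasing on $(0,\kappa_0]$. Put $\tau=\sigma$.
- Otherwise, identifiability gives $\sigma(\kappa)\le A\kappa$ on some $[0,\kappa_0]$, with $A>0$. Put $\tau(\kappa)=A\kappa$.

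In both cases $\tau$ is definable, $\tau\ge\sigma$, $\tau(0+)=0$ and $\tau'>0$. Fix $\eta\in(0,1)$, take $a,c,f_0$ from Lemma A.1, and set
$$s(\kappa)=\max\{(1+\eta)\tau'(\kappa),\ M/a\}.$$
We shall prove that
$$\mathcal C_f(\kappa)\ge\frac c{2s(\kappa)^2}\qquad\text{for all small }\kappa>0. \tag{6}$$
This gives (iii), where $s$ is constant. It also gives (i), where $s=(1+\eta)\sigma'$ eventually and $\eta$ is arbitrary. Note that $\|g\|\le s$ and $\|g\|_\infty\le M\|g\|$ together imply $\|g\|_\infty\le as^2$.

**Lower bound in case (F).** Let $E$ be the set of $\kappa\in(0,\kappa_0)$ for which some stationary pair $(\theta,q)$ has $K(\theta)=\kappa$ and $D_{f_0}(q\|p)<c/(2s(\kappa)^2)$. This set is definable. If (6) fails, $E$ accumulates at zero, and hence contains an interval $(0,\kappa_1)$. Select such pairs $(\theta_\kappa,q_\kappa)$ by (T3), and define $g_\kappa$ as in Lemma A.4.

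For each $z$, the definable function $-g_\kappa(z)/\tau'(\kappa)$ has a limit $u(z)\in[-\infty,\infty]$ at zero. Both $h_{\theta_\kappa}(z)$ and $\tau(\kappa)$ tend to zero. L'Hôpital's rule therefore gives
$$h_{\theta_\kappa}(z)/\tau(\kappa)\to u(z).$$
Since $\|h_{\theta_\kappa}\|\le\tau(\kappa)$, the vector $u$ is finite and $\|u\|\le1$. Thus $\|g_\kappa\|\le(1+\eta)\tau'(\kappa)\le s(\kappa)$ for small $\kappa$.

Lemmas A.4 and A.1 now give $D_{f_0}(q_\kappa\|p)\ge c/(2s(\kappa)^2)$ for almost every small $\kappa$. This contradicts the choice of the pairs.

**Lower bound in case (A).** Here $q$ ranges over an infinite-dimensional set, so we select a curve of parameters alone. Let $S$ consist of the $\theta\in\Theta$ with $0<K(\theta)<\kappa_0$ and
$$(1+\eta)\,\tau'(K(\theta))\,\langle\nabla K(\theta),\theta-\theta'\rangle\le\|\langle\nabla h_\theta,\theta-\theta'\rangle\|\quad\text{for all }\theta'\in\Theta. \tag{7}$$
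This set is definable. We claim that $\inf_SK>0$.

Otherwise, compactness and (T5) give an analytic arc $\gamma$ with $K(\gamma(0))=0$ and $\gamma(t)\in S$ for $t>0$. In (7), take $\theta=\gamma(t)$ and $\theta'=\gamma(t-\epsilon)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives
$$(1+\eta)\frac d{dt}\tau(K(\gamma(t)))\le\Big\|\frac d{dt}h_{\gamma(t)}\Big\|.$$
Integration yields
$$0<(1+\eta)\,\tau(K(\gamma(t)))\le\int_0^t\Big\|\frac d{dv}h_{\gamma(v)}\Big\|\,dv. \tag{8}$$

Identifiability gives $h_{\gamma(0)}=0$, and (8) shows that $h_{\gamma(t)}$ is not constant. Its power series in $C(\mathcal Z)$ therefore begins with a term $t^jw$, where $j\ge1$ and $\|w\|>0$. Both the integral in (8) and $\|h_{\gamma(t)}\|$ equal $(1+o(1))t^j\|w\|$. Since $\|h_{\gamma(t)}\|\le\tau(K(\gamma(t)))$, inequality (8) fails for small $t$. This proves the claim.

Consequently, every $\theta$ with small $K(\theta)=\kappa>0$ has a $\theta'$ that violates (7). In particular, $m=\langle\nabla K(\theta),\theta-\theta'\rangle>0$. Put
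$$g=-\frac{\langle\nabla h_\theta,\theta-\theta'\rangle}m=1+\frac{\langle\nabla\mathcal L(\theta;\cdot),\theta'-\theta\rangle}m.$$
Then $\mathbb E_pg=0$, $\|g\|\le s(\kappa)$ and $\|g\|_\infty\le M\|g\|$. If $\theta$ is stationary for $q$, then (2) gives $\mathbb E_qg\ge1$. Lemma A.1 proves (6).

**Attainment.** Assume that the model is closed and $\sigma'(0+)=\infty$. Then $\sigma$ is strictly increasing and strictly concave on $[0,\kappa_0]$.

Let $0<\kappa<\kappa_0$. The supremum defining $\sigma(\kappa)$ is attained at some $\theta_\kappa$, by compactness in (A), and by closedness and (5) in (F). Strict monotonicity of $\sigma$ forces $K(\theta_\kappa)=\kappa$. Set
$$\epsilon_\kappa=\frac1{\sigma'(\kappa)},\qquad r=-\epsilon_\kappa\frac{h_{\theta_\kappa}}{\sigma(\kappa)},\qquad q_\kappa=(1+r)p.$$
We have $\mathbb E_pr=0$, $\|r\|=\epsilon_\kappa$ and $\|r\|_\infty\le M\epsilon_\kappa\to0$. For small $\kappa$, $q_\kappa$ is therefore a probability measure, and
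$$D_f(q_\kappa\|p)=(1+o(1))f''(1)\epsilon_\kappa^2/2.$$

For every $\theta$, Cauchy–Schwarz gives
$$\mathbb E_{q_\kappa}\Delta_\theta=K(\theta)+\mathbb E_p[rh_\theta]\ge K(\theta)-\epsilon_\kappa\|h_\theta\|, \tag{9}$$
with equality at $\theta_\kappa$. The strictly convex function $\phi_\kappa(t)=t-\epsilon_\kappa\sigma(t)$ on $[0,\kappa_0]$ has its minimum at $t=\kappa$. In particular, $\phi_\kappa(\kappa)<\phi_\kappa(0)=0$.

If $K(\theta)\le\kappa_0$, the right side of (9) is at least $\phi_\kappa(K(\theta))\ge\phi_\kappa(\kappa)=\mathbb E_{q_\kappa}\Delta_{\theta_\kappa}$. If $K(\theta)>\kappa_0$, it is nonnegative by (5), once $\epsilon_\kappa C_0(1+1/\kappa_0)\le1$. Hence $\theta_\kappa$ is a global minimizer for $q_\kappa$. This proves (ii). $\square$

**Proof of Corollary 1.** (a) The limit of $\sqrt{2\kappa}\,\sigma'(\kappa)$ exists by (T2). L'Hôpital's rule, applied to $\sigma(\kappa)/\sqrt{2\kappa}$, shows that it equals $\sqrt B$. If $\sigma'(0+)=\infty$, the claim follows from parts (i) and (ii) of Theorem 1. Otherwise $B=0$, and part (iii) gives $\mathcal C_f(\kappa)/\kappa\to\infty$.

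(b) Realizability gives $\mathbb E_pe^{-\Delta_\theta}=1$, so
$$K(\theta)=\mathbb E_p\psi(\Delta_\theta),\qquad\psi(t)=e^{-t}-1+t\ge0. \tag{10}$$
The function $\psi$ is bounded away from zero outside every neighborhood of $0$. It follows that $\|\Delta_\theta\|_\infty\to0$ as $K(\theta)\to0$. In (F), use $\psi(\Delta_\theta(z))\le K(\theta)/p(z)$. In (A), $K(\theta)=0$ forces $\Delta_\theta=0$ on $\mathcal Z$, and compactness applies.

Since $\psi(t)\sim t^2/2$, we obtain
$$\|h_\theta\|^2\le\mathbb E_p\Delta_\theta^2=(2+o(1))K(\theta).$$
Thus the loss is identifiable and $B\le1$, so (4) holds.

Conversely, $q=e^{-\Delta_\theta}p$ has conditional law $m_\theta$, so $\theta$ minimizes its cross-entropy. Its divergence is $\mathbb E_pf(e^{-\Delta_\theta})=(1+o(1))f''(1)K(\theta)$. $\square$

**Remark.** The regular case needs no tameness. Suppose that $K$ is $C^2$ near an interior $\theta^*$, that $H=\Sigma\succ0$, and that $\theta\mapsto\nabla\mathcal L(\theta;\cdot)$ is bounded and continuous in the supremum norm. For $\theta=\theta^*+\delta$ stationary for $q$, take
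$$g=1-\frac{\langle\nabla\mathcal L(\theta;\cdot),\delta\rangle}{\langle\nabla K(\theta),\delta\rangle}.$$
Then $\mathbb E_pg=0$, $\mathbb E_qg\ge1$, $\|g\|^2\sim1/(\delta^{\mathrm T}H\delta)$ and $\|g\|_\infty=O(1/|\delta|)$. Lemma A.1 gives (1) for a full Hessian on any sample space, with no condition on $q/p$.

### A.4 Proofs of Theorem 2

Put $N=|\mathcal Z|$. We prove the theorem with $5\eta$ in place of $\eta$, which suffices.

**Part (a).** Take $a,c,f_0$ from Lemma A.1, and set $\tau(\kappa)=\sqrt{2B_0\kappa}$ and $s=(1+\eta)\tau'$. Let $E$ be the set of $\kappa>0$ for which some stationary pair satisfies
$$K(\theta)=\kappa,\qquad\|h_\theta\|\le\tau(\kappa),\qquad D_{f_0}(q\|p)<\frac c{2s(\kappa)^2}=\frac{1-\eta}{(1+\eta)^2}\,\frac{f''(1)\kappa}{B_0}.$$
The conclusion of (a) holds at every level outside $E$, so it remains to cover $E$ by dyadic intervals.

The three conditions are jointly definable in the variables and in the parameters $(p,\theta^*,B_0,\eta,a,c)$. By (T3), select pairs $(\theta_\kappa,q_\kappa)$ definably in $\kappa$ and these parameters. Define $g_\kappa$ as in Lemma A.4, and define $u(\kappa)\in\mathbb R^N$ by
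$$u_z(\kappa)=\sqrt{p(z)}\,h_{\theta_\kappa}(z)/\tau(\kappa).$$
Its Euclidean norm satisfies $|u|\le1$. We also have $|h_{\theta_\kappa}(z)|\le2R$.

By (T2), $E$ is a union of at most $J_0$ points and open intervals on which all $u_z$ and $h_{\theta_\kappa}(z)$ are $C^1$ and monotone. The integer $J_0$ depends only on the model. Summing the variations of the coordinates over these pieces gives
$$\int_E|\dot u|\,d\kappa\le2NJ_0,\qquad\int_E\|g_\kappa\|_\infty\,d\kappa\le4RNJ_0. \tag{11}$$

By Lemmas A.1 and A.4, almost every $\kappa\in E$ has $\|g_\kappa\|>s$ or $\|g_\kappa\|_\infty>as^2$.

- In the first case, $\|g_\kappa\|=|\tau'u+\tau\dot u|\le\tau'+\tau|\dot u|$, so $|\dot u|\ge\eta\tau'/\tau=\eta/(2\kappa)$.
- In the second case, $\|g_\kappa\|_\infty\ge aB_0/(2\kappa)$.

Combining these with (11) yields
$$\int_E\frac{d\kappa}\kappa\le\Lambda:=4NJ_0\Big(\frac1\eta+\frac{2R}{aB_0}\Big).$$
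Therefore $E$ meets at most $2J_0+\Lambda/\log2$ dyadic intervals.

**Part (b).** With $\psi$ as in (10), choose $b>0$ such that
$$\max\{t^2/2,\ f(e^{-t})/f''(1)\}\le(1+\eta)\psi(t)\qquad\text{for }|t|\le b.$$
Let $A\ge1$ bound the left side on $[-R,R]$, and put $\psi_b=\inf_{|t|\ge b}\psi(t)>0$.

Discard every level $\kappa$ for which some $p(z)$ lies in $[\eta\kappa/(NA),\ \kappa/\psi_b]$. These levels form at most $N$ intervals, each with endpoint ratio at most $NA/(\eta\psi_b)$. The number of dyadic intervals they meet is therefore bounded independently of $p$.

Let $K(\theta)=\kappa$ be any other level. If $|\Delta_\theta(z)|>b$, then (10) gives $p(z)\le\kappa/\psi_b$, and hence $p(z)<\eta\kappa/(NA)$. Such samples contribute at most $\eta\kappa$ to each of $\mathbb E_p\Delta_\theta^2/2$ and $\mathbb E_pf(e^{-\Delta_\theta})/f''(1)$. The remaining samples contribute at most $(1+\eta)\kappa$. Thus
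$$\|h_\theta\|^2\le2(1+2\eta)\kappa,\qquad c_f(\theta)\le D_f(e^{-\Delta_\theta}p\,\|\,p)\le(1+2\eta)f''(1)\kappa.$$
The second inequality is the upper bound. The first lets us apply the proof of (a) with $B_0=1+2\eta$. After also discarding its exceptional levels, we obtain
$$c_f(\theta)\ge\frac{1-\eta}{(1+\eta)^2(1+2\eta)}f''(1)\kappa\ge(1-5\eta)f''(1)\kappa.$$

If $f'''(1)$ exists, both $a$ and $b$ can be taken proportional to $\eta$. The two counts are then $O(1/\eta)$ and $O(\log(2/\eta))$. $\square$

### A.5 Proofs of Theorem 3

Let $\Gamma$ be the set of $q$ that have a global minimizer with $K\ge\kappa$. Sanov's theorem for finite alphabets [8, Theorem 2.1.10] places both limits between $\inf_\Gamma\mathrm{KL}(\cdot\|p)$ and $\inf_{\operatorname{int}\Gamma}\mathrm{KL}(\cdot\|p)$, where the interior is taken in the simplex.

**Lower bound.** Fix $\eta\in(0,1)$. Choose $\kappa_1\le\kappa_0$ so that (3) holds for KL, with factor $1-\eta$, on $(0,\kappa_1]$. Let $q\in\Gamma$ have a global minimizer $\theta$ with $K(\theta)\ge\kappa$.

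If $K(\theta)\le\kappa_1$, then $\mathrm{KL}(q\|p)\ge(1-\eta)/(2\sigma'(\kappa)^2)$, because $\sigma'$ is decreasing. If $K(\theta)>\kappa_1$, then (5) gives
$$0\ge\mathbb E_q\Delta_\theta\ge K(\theta)-C_0(1+K(\theta))\,\|q/p-1\|.$$
Hence $\|q/p-1\|\ge\kappa_1/(C_0(1+\kappa_1))$. Since $\mathcal Z$ is finite, Pinsker's inequality bounds $\mathrm{KL}(q\|p)$ below by a positive constant independent of $\kappa$. For small $\kappa$, this constant exceeds $1/(2\sigma'(\kappa)^2)$.

**Upper bound.** Take a small $\lambda>\kappa$, and let $q_\lambda,\theta_\lambda,\phi_\lambda$ be as in the proof of attainment. The function $\phi_\lambda$ is strictly decreasing on $[0,\lambda]$. By (9), every $\theta$ with $K(\theta)\le\kappa$ satisfies
$$\mathbb E_{q_\lambda}\Delta_\theta\ge\phi_\lambda(\kappa)>\phi_\lambda(\lambda)=\mathbb E_{q_\lambda}\Delta_{\theta_\lambda}.$$
These excess losses are uniformly bounded by (5), so a strict gap persists for all $q$ near $q_\lambda$. Such $q$ are positive. They have global minimizers because the loss vectors form a closed subset of the nonnegative orthant. All these minimizers have $K>\kappa$, so $q_\lambda\in\operatorname{int}\Gamma$.

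Finally, $\mathrm{KL}(q_\lambda\|p)=(1+o(1))/(2\sigma'(\lambda)^2)$. Letting $\lambda\downarrow\kappa$ completes the proof. $\square$
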